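\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}

\def\fR{\mathfrak{R}}
\def\fH{\mathfrak{H}}
\def\fF{\mathfrak{F}}
\def\wh{\widehat}
\def\Re{\mathrm{Re}}
\def\mR{\mathbb{R}}
\def\Tr{\mathrm{Tr}}
\def\rT{\mathrm{T}}
\def\bE{\mathbf{E}}
\def\bD{\mathbf{D}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\ox{\otimes}
\def\eps{\epsilon}
\def\ups{\upsilon}
\def\supp{\mathrm{supp}\,}
\def\diag{\mathrm{diag}}

\title{\LARGE \bf
An Elementary Proof of the Relative Entropy Robustness Bound for
Stable Linear Quantum Systems with Vacuum Nominal Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
This paper gives a short proof of the bound of Vladimirov, Petersen and James on the growth rate of a worst-case quadratic cost under quantum relative entropy uncertainty. As in their theorem, the system is a stable open quantum harmonic oscillator, and the nominal state is the product of its invariant Gaussian state and the field vacuum. Since the vacuum is pure, an admissible state can differ from the nominal one only in the initial state of the oscillator. The bound then follows from a geometric series and a matrix inequality, with no risk-sensitive functional or multi-point moments. Under the same hypotheses, the argument gives a smaller bound, which is affine in the entropy threshold. For the standard irreducible representation of the oscillator, it also gives the exact worst-case growth rate.
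\end{abstract}

\section{INTRODUCTION}

An open quantum harmonic oscillator (OQHO) consists of finitely many bosonic modes coupled to external fields, and it obeys a linear quantum stochastic differential equation (QSDE) \cite{HP_1984,P_1992}. Its performance is often measured by the mean value of a time integral of a quadratic form in the system variables. This value depends on the joint state of the system and the fields, which may be known only approximately. In classical minimax control \cite{PJD_2000}, such uncertainty is modelled by a relative entropy constraint, and the worst-case cost is estimated through a risk-sensitive functional. Quantum versions of this estimate are due to James \cite{J_2004} and to Yamamoto and Bouten \cite{YB_2009}.

For a stable OQHO, nominally in its invariant state and driven by vacuum fields, Vladimirov, Petersen and James obtained an explicit bound on the worst-case cost per unit time \cite[Theorem 5]{VPJ_2018}. That theorem, the concluding result of their paper, is our subject. Its original proof has three stages. First, an entropy inequality based on the Golden--Thompson inequality reduces the problem to the quadratic-exponential functional (QEF), which is the exponential moment of the cost \cite[Theorem 4]{VPJ_2018}. Next, the growth rate of the QEF is bounded by \cite[Theorems 5 and 6]{VPJ_2017}. Most of the work lies there, in estimating cumulants of all orders for noncommuting variables taken at different times. Finally, a frequency integral is evaluated and the result is minimized over the risk-sensitivity parameter.

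Later work computed the QEF rate exactly, under a nondegeneracy condition, by a quantum Karhunen--Lo\`eve expansion, and again bounded the worst-case cost through the QEF \cite{VPJ_2021}. Rey-Bellet \cite{R_2026} has recently expressed worst-case mean values over entropy balls exactly by convex duality, for finite-dimensional systems with a faithful nominal state. The nominal state considered here is infinite-dimensional and is not faithful.

The proof below starts from this lack of faithfulness. The relative entropy constraint requires the support of the actual state to lie in that of the nominal state, as is stated explicitly in \cite[Section IV]{VPJ_2018}. Because the vacuum is pure, the actual fields must then be in the vacuum state too. It remains to bound the second moments of the initial system variables and their contribution to the cost. Neither step uses any theorem of \cite{VPJ_2017,VPJ_2018}.

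The tools are standard. They are Williamson's normal form \cite{W_1936}, the scalar inequality behind the Gibbs variational principle \cite{OP_1993}, applied to the expansion of relative entropy over two eigenbases (as in \cite{L_1973,NS_2009}), and a Riccati inequality of the kind used in dissipativity theory \cite{W_1972}. The contribution of this paper is the reduction to the initial state, together with an explicit solution of the Riccati inequality which produces the constant of \cite{VPJ_2018}.

The remaining sections proceed in this order.
Section~\ref{sec:model} describes the oscillator and the uncertainty class.
Section~\ref{sec:entropy} bounds the initial second moments by the relative entropy.
Section~\ref{sec:upper} proves the matrix inequality and completes the proof.
Section~\ref{sec:exact} is a supplement which computes the worst-case rate exactly.
Section~\ref{sec:conc} comments on the scope of the method.

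\section{QUANTUM OSCILLATORS WITH UNCERTAIN STATES}
\label{sec:model}

We use the setting of \cite{VPJ_2018}. Let $X(t)$ be a column vector of an even number $n$ of self-adjoint operators. They satisfy the Weyl canonical commutation relations, in infinitesimal form $[X,X^\rT]=2i\Theta$, where $\Theta$ is real, antisymmetric and nonsingular. Their evolution is given by
\begin{equation}
\label{dX}
    \rd X = AX\rd t + B\rd W,
    \qquad
    \rd W\rd W^\rT = (I_m+iJ)\rd t.
\end{equation}
Here, $W$ is a vector of $m$ quantum Wiener processes on a Fock space, and $J$ is real and antisymmetric with $J^2=-I_m$. The real matrices $A$, $B$ satisfy $A\Theta+\Theta A^\rT+BJB^\rT=0$. Throughout, $A$ is Hurwitz, and $P$ is the solution of
\begin{equation}
\label{P}
    AP+PA^\rT+BB^\rT=0.
\end{equation}
Thus
$$
    P+i\Theta
    =
    \int_0^{\infty}\re^{sA}B(I_m+iJ)B^\rT\re^{sA^\rT}\rd s
    \succcurlyeq 0.
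$$
It follows that $P\succ0$. Indeed, a real vector $v$ with $v^\rT Pv=0$ satisfies $(P+i\Theta)v=0$, so that $\Theta v=0$ and $v=0$.

The initial variables $X(0)$ act on a Hilbert space $\fH_0$. The invariant Gaussian state $\rho_0$ on this space is specified by
$$
    \Tr\big(\rho_0\re^{iu^\rT X(0)}\big)=\re^{-u^\rT Pu/2},
    \qquad u\in\mR^n.
$$
As usual, the action on $\fH_0$ is taken to be irreducible, which makes $\rho_0$ unique. The upper bound does not depend on this convention; see the end of Section~\ref{sec:entropy}.

For a horizon $t>0$, let $\fF_t$ be the Fock space of the interval $[0,t]$. The vacuum state $\ups_t$ is the rank-one projection onto the vacuum vector $\omega_t\in\fF_t$. The nominal state and the uncertainty class are
\begin{equation}
\label{class}
    \wh{\rho}_t:=\rho_0\ox\ups_t,
    \qquad
    \fR_{t,\eps}:=\{\rho_t:\ \bD(\rho_t\|\wh{\rho}_t)\leqslant\eps t\},
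\end{equation}
where $\eps\geqslant0$, and $\rho_t$ ranges over all density operators on $\fH_0\ox\fF_t$. The relative entropy $\bD(\rho\|\wh{\rho})$ is $\Tr(\rho(\ln\rho-\ln\wh{\rho}))$ if $\supp\rho\subset\supp\wh{\rho}$, and is $+\infty$ otherwise. In the first case, the trace stands for the series
\begin{equation}
\label{D}
    \bD(\rho\|\wh{\rho})
    =
    \sum_{j,\ell}|\langle u_j,e_\ell\rangle|^2\,\pi_j\ln\frac{\pi_j}{r_\ell},
\end{equation}
where $\pi_j$ and $r_\ell$ are the positive eigenvalues of $\rho$ and $\wh{\rho}$, with orthonormal eigenvectors $u_j$ and $e_\ell$. The negative terms of (\ref{D}) are summable because $\pi_j\ln(\pi_j/r_\ell)\geqslant-r_\ell$.

Let $\bE$ denote the expectation in the actual state $\rho_t$. For a real symmetric matrix $\Pi\succcurlyeq0$, the quadratic cost is
$$
    \bE\varphi(t)=\int_0^t\bE\big(X(s)^\rT\Pi X(s)\big)\rd s,
$$
where $\varphi(t):=\int_0^tX(s)^\rT\Pi X(s)\rd s$. We will also need the observability Gramians
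\begin{equation}
\label{Q}
    Q_t:=\int_0^t\re^{sA^\rT}\Pi\re^{sA}\rd s,
    \qquad
    Q:=\lim_{t\to\infty}Q_t.
\end{equation}

\section{RELATIVE ENTROPY AND INITIAL SECOND MOMENTS}
\label{sec:entropy}

We first recall the normal modes of a Gaussian state; see, for example, \cite[Section II]{WPG_2012}. By Williamson's theorem \cite{W_1936}, there is a real nonsingular matrix $T$ such that
\begin{equation}
\label{T}
    T\Theta T^\rT=I_{n/2}\ox\begin{bmatrix}0&1\\-1&0\end{bmatrix},
    \quad
    TPT^\rT=\diag(\nu_k)\ox I_2.
\end{equation}
The numbers $\nu_1,\ldots,\nu_{n/2}$ are at least $1$ because $P+i\Theta\succcurlyeq0$. The entries $q_1,p_1,\ldots,q_{n/2},p_{n/2}$ of $TX(0)$ form conjugate pairs with $[q_k,p_k]=2i$, and $\rho_0$ is a product of thermal states of these modes. Explicitly, in the orthonormal number basis $e_\ell$ of $\fH_0$, indexed by $\ell\in\{0,1,2,\ldots\}^{n/2}$,
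\begin{equation}
\label{number}
    (q_k^2+p_k^2)e_\ell=(4\ell_k+2)e_\ell,
    \qquad
    \rho_0e_\ell=r_\ell e_\ell,
\end{equation}
where (with $0^0:=1$)
\begin{equation}
\label{r}
    r_\ell=\prod_k(1-b_k)b_k^{\ell_k},
    \qquad
    b_k:=\frac{\nu_k-1}{\nu_k+1}.
\end{equation}

\begin{thm}
\label{th:entropy}
Let $\wh{\rho}_t$ be the nominal state in (\ref{class}). Every state $\rho_t$ with $\bD(\rho_t\|\wh{\rho}_t)<\infty$ has the form $\varpi\ox\ups_t$ for a state $\varpi$ on $\fH_0$, and satisfies
\begin{equation}
\label{moment}
    \tfrac12\bE\big(X(0)^\rT P^{-1}X(0)\big)
    \leqslant
    \bD(\rho_t\|\wh{\rho}_t)+c,
\end{equation}
where the finite constant $c$ depends only on $P$ and $\Theta$.
\hfill$\square$
\end{thm}
\begin{proof}
Since $\supp\rho_t\subset\supp\wh{\rho}_t\subset\fH_0\ox\omega_t$, the eigenvectors of $\rho_t$ with positive eigenvalues $\pi_j$ have the form $u_j\ox\omega_t$. Hence $\rho_t=\varpi\ox\ups_t$, and $\bD(\rho_t\|\wh{\rho}_t)=\bD(\varpi\|\rho_0)$ by (\ref{D}).

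By (\ref{T}) and (\ref{number}), the operator
\begin{equation}
\label{F}
    F:=\tfrac12X(0)^\rT P^{-1}X(0)=\sum_k\frac{q_k^2+p_k^2}{2\nu_k}
\end{equation}
is diagonal in the basis $e_\ell$, with eigenvalues $f_\ell=\sum_k(2\ell_k+1)/\nu_k$. The inequality $\frac{1-x}{1+x}<\re^{-2x}$ for $0<x\leqslant1$, taken at $x=1/\nu_k$, gives $b_k\re^{2/\nu_k}<1$. Therefore, the geometric series
\begin{equation}
\label{c}
    c:=\sum_\ell r_\ell\re^{f_\ell}
    =\prod_k\frac{(1-b_k)\re^{1/\nu_k}}{1-b_k\re^{2/\nu_k}}
\end{equation}
converges. For $r_\ell>0$, the inequality $\ln y\leqslant y$ at $y=r_\ell\re^{f_\ell}/\pi_j$ reads
$$
    \pi_jf_\ell\leqslant\pi_j\ln\frac{\pi_j}{r_\ell}+r_\ell\re^{f_\ell}.
$$
Multiply it by $|\langle u_j,e_\ell\rangle|^2$ and sum over $j$ and $\ell$. These weights vanish when $r_\ell=0$, by the support inclusion, so the left-hand side sums to $\bE F$. The right-hand side sums to at most $\bD(\varpi\|\rho_0)+c$, by (\ref{D}), (\ref{c}) and Bessel's inequality $\sum_j|\langle u_j,e_\ell\rangle|^2\leqslant1$.
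\end{proof}

Theorem~\ref{th:entropy} also holds for a reducible action of $X(0)$. In that case, by the Stone--von Neumann theorem, $\fH_0$ has an extra tensor factor on which $X(0)$ acts trivially. Tracing this factor out of $\varpi$ and $\rho_0$ preserves the moments of $X(0)$ and does not increase the relative entropy \cite{L_1975}.

\section{THE BOUND ON THE WORST-CASE COST}
\label{sec:upper}

The bound in \cite{VPJ_2018} involves an arbitrary scalar $\mu>0$ and real symmetric matrix $\Gamma\succ0$ such that
\begin{equation}
\label{ALI}
    A\Gamma+\Gamma A^\rT\preccurlyeq-2\mu\Gamma.
\end{equation}
With $\|\cdot\|$ denoting the operator norm, put
\begin{equation}
\label{alpha}
    \alpha:=\|\sqrt{\Pi}\sqrt{\Gamma}\|\,
    \|\Gamma^{-1/2}(P+i\Theta)\sqrt{\Pi}\|.
\end{equation}
The next theorem rests on the observation that, once $\Gamma$ is suitably scaled, $P+\Gamma$ solves a Riccati inequality.

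\begin{thm}
\label{th:matrix}
For a Hurwitz matrix $A$ and any pair $(\mu,\Gamma)$ as in (\ref{ALI}), the matrices $P$ and $Q$ in (\ref{P}) and (\ref{Q}) satisfy
\begin{equation}
\label{PQ}
    \Tr(\Pi P)\leqslant n\alpha,
    \qquad
    Q\preccurlyeq\frac{2\alpha}{\mu}P^{-1}.
\end{equation}
\hfill$\square$
\end{thm}
\begin{proof}
The case $\Pi=0$ is trivial. Otherwise, both factors in (\ref{alpha}) are positive. Multiplying $\Gamma$ by a positive scalar changes neither (\ref{ALI}) nor $\alpha$, so we may assume that both factors equal $\sqrt{\alpha}$. Taking the entrywise real part of a matrix does not increase its norm, and hence
$$
    \|\sqrt{\Gamma}\sqrt{\Pi}\|=\sqrt{\alpha},
    \qquad
    \|\Gamma^{-1/2}P\sqrt{\Pi}\|\leqslant\sqrt{\alpha}.
$$
Multiplying these two estimates gives $\|\sqrt{\Pi}P\sqrt{\Pi}\|\leqslant\alpha$, which implies the first inequality in (\ref{PQ}).

Adding them shows that $R:=P+\Gamma$ satisfies $\|\Gamma^{-1/2}R\sqrt{\Pi}\|\leqslant2\sqrt{\alpha}$, that is, $R\Pi R\preccurlyeq4\alpha\Gamma$. By (\ref{P}) and (\ref{ALI}),
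$$
    AR+RA^\rT\preccurlyeq-2\mu\Gamma\preccurlyeq-\frac{\mu}{2\alpha}R\Pi R.
$$
Equivalently, $\frac{\mu}{2\alpha}\Pi\preccurlyeq-(A^\rT R^{-1}+R^{-1}A)$. Substitution into (\ref{Q}) yields
$$
    \frac{\mu}{2\alpha}Q
    \preccurlyeq
    -\int_0^\infty\frac{\rd}{\rd s}\big(\re^{sA^\rT}R^{-1}\re^{sA}\big)\rd s
    =R^{-1}\preccurlyeq P^{-1},
$$
which is the second inequality.
\end{proof}

We can now prove the main theorem. The bound (\ref{old}) below is \cite[Theorem 5]{VPJ_2018}, with the same hypotheses and constants.

\begin{thm}
\label{th:main}
Let the matrix $A$ of the OQHO (\ref{dX}) be Hurwitz, and let the nominal state be the product (\ref{class}) of the invariant Gaussian state and the vacuum. Take any $\eps\geqslant0$ and any pair $(\mu,\Gamma)$ as in (\ref{ALI}), define $\alpha$ by (\ref{alpha}), and put $\sigma:=\frac{2\eps}{n\mu}$. Then
\begin{align}
\label{new}
    \limsup_{t\to\infty}\frac1t&\sup_{\rho_t\in\fR_{t,\eps}}\bE\varphi(t)
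    \leqslant n\alpha(1+2\sigma)\\
\label{old}
    &\leqslant n\alpha\Big(1+\sigma+\sqrt{\sigma(2+\sigma)}\Big).
\end{align}
\hfill$\square$
\end{thm}
\begin{proof}
Let $\rho_t\in\fR_{t,\eps}$. By Theorem~\ref{th:entropy}, $\rho_t=\varpi\ox\ups_t$, and the matrix $N:=\Re\,\bE(X(0)X(0)^\rT)\succcurlyeq0$ is finite, with $\Tr(P^{-1}N)\leqslant2(\eps t+c)$. The solution of (\ref{dX}) is
$$
    X(s)=\re^{sA}X(0)+\int_0^s\re^{(s-\tau)A}B\rd W(\tau).
$$
For $s\leqslant t$, its two terms act on different factors of $\fH_0\ox\fF_t$. In the vacuum, the second term has zero mean, and the real part of its covariance matrix is
$$
    \int_0^s\re^{\tau A}BB^\rT\re^{\tau A^\rT}\rd\tau=P-\re^{sA}P\re^{sA^\rT}.
$$
Since $\rho_t$ is a product state, the cross moments vanish, so that $\Re\,\bE(X(s)X(s)^\rT)=P+\re^{sA}(N-P)\re^{sA^\rT}$. Taking the trace against $\Pi$ and integrating gives
\begin{equation}
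\label{cost}
    \bE\varphi(t)=t\,\Tr(\Pi P)+\Tr(Q_t(N-P)).
\end{equation}
The last term is at most $\Tr(QN)$. Hence, by Theorem~\ref{th:matrix},
\begin{align*}
    \bE\varphi(t)
    &\leqslant n\alpha t+\frac{2\alpha}{\mu}\Tr(P^{-1}N)\\
    &\leqslant n\alpha(1+2\sigma)t+\frac{4\alpha c}{\mu}.
\end{align*}
The constant $c$ depends on neither $t$ nor $\rho_t$, which proves (\ref{new}). Finally, (\ref{old}) holds because $\sigma\leqslant\sqrt{\sigma(2+\sigma)}$.
\end{proof}

The bound (\ref{new}) is strictly smaller than (\ref{old}) whenever $\eps>0$ and $\Pi\ne0$. The last display of the proof also bounds the cost at every finite horizon.

\section{THE EXACT WORST-CASE GROWTH RATE}
\label{sec:exact}

The proof of Theorem~\ref{th:main} is complete, and this section only shows how far the same argument goes. With $T$ and $b_k$ from (\ref{T}) and (\ref{r}), let $g_k:=2/\ln(1/b_k)$ if $b_k>0$, and $g_k:=0$ otherwise. For $\delta\geqslant0$, put
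$$
    L_\delta:=T^{-1}\big(\diag(\sqrt{g_k+\delta})\ox I_2\big),
$$
and let $\lambda_\delta$ be the largest eigenvalue of $L_\delta^\rT QL_\delta$.

\begin{thm}
\label{th:exact}
Under the hypotheses of Theorem~\ref{th:main}, with $X(0)$ acting irreducibly on $\fH_0$,
\begin{equation}
\label{exact}
    \lim_{t\to\infty}\frac1t\sup_{\rho_t\in\fR_{t,\eps}}\bE\varphi(t)
    =\Tr(\Pi P)+2\eps\lambda_0.
\end{equation}
\hfill$\square$
\end{thm}
\begin{proof}
Fix $\delta>0$ and let $G:=L_\delta L_\delta^\rT$. Replacing $P^{-1}$ with $G^{-1}$ in (\ref{F}) replaces each $\nu_k$ there with $g_k+\delta$. Since $b_k\re^{2/(g_k+\delta)}<1$, the series $\sum_\ell r_\ell\re^{f_\ell}$ still has a finite sum $c_\delta$. The proof of Theorem~\ref{th:entropy} therefore gives $\Tr(G^{-1}N)\leqslant2(\eps t+c_\delta)$ on $\fR_{t,\eps}$. As $Q\preccurlyeq\lambda_\delta G^{-1}$, it follows from (\ref{cost}) that the upper limit of the quantity in (\ref{exact}) is at most $\Tr(\Pi P)+2\eps\lambda_\delta$. Now let $\delta\to0$.

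For the lower limit, take a unit eigenvector $z$ of $L_0^\rT QL_0$ with eigenvalue $\lambda_0$, and split it into blocks $z_k\in\mR^2$. Displace $\rho_0$ by a Weyl unitary to obtain a state $\varpi$ in which $X(0)$ has mean $x:=\sqrt{2\eps t}\,L_0z$. The $k$th mode is then displaced by $d_k:=\sqrt{2\eps tg_k}\,z_k$, so the modes with $g_k=0$ are unchanged.

If $g_k>0$, the nominal state of the mode is proportional to $\exp(-(q_k^2+p_k^2)/(2g_k))$. The displacement preserves its finite von Neumann entropy and increases the mean of $q_k^2+p_k^2$ by $|d_k|^2$. This mode thus contributes $|d_k|^2/(2g_k)=\eps t|z_k|^2$ to $\bD(\varpi\|\rho_0)$; this is a standard computation, cf.\ \cite[Section 7.1]{K_2013}. Summing over the modes shows that $\varpi\ox\ups_t\in\fR_{t,\eps}$. For this state, $N=P+xx^\rT$, and (\ref{cost}) becomes
$$
    \frac1t\bE\varphi(t)=\Tr(\Pi P)+2\eps\,z^\rT L_0^\rT Q_tL_0z.
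$$
As $t\to\infty$, this converges to the right-hand side of (\ref{exact}).
\end{proof}

The worst case is therefore attained asymptotically by a single initial displacement, of size $O(\sqrt{t})$. If $\rho_0$ is pure, then $\fR_{t,\eps}$ contains only the nominal state, for every $\eps$.

\section{CONCLUSION}
\label{sec:conc}

For a stable OQHO whose nominal state is the product of the invariant Gaussian state and the vacuum, we have derived \cite[Theorem 5]{VPJ_2018}, in a sharper form, from an entropy estimate at time zero and a Riccati inequality. The vacuum hypothesis of that theorem is essential to this proof. It also limits what the theorem says, since the uncertainty class contains no perturbations of the driving noise. Modelling such perturbations requires a mixed nominal field state or a different measure of deviation, and neither is treated here. Nor does the argument estimate the QEF itself or replace the tail probability bounds obtained from it in \cite{VPJ_2017,VPJ_2021}.

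\end{document}
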